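# Tight Oracle Bounds for Working Set Selection in Structured Output SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how close a two-variable update of the Structured Output SVM dual can come to the maximal improvement when labels are found only through the classification oracle. We assume that the squared feature distances from each of the $k$ active labels to all other labels lie in $[1,d]$. The WSS2 strategy of the FASOLE solver then loses a factor of $d$ in the worst case. For binary features, $1\le\rho\le d/32$ and $k\le e^{d/8}$, we prove that reducing this factor to $\rho$ takes $\Theta(k\ln(1+\theta d)/\theta)$ oracle calls, where $\theta=\operatorname{arcosh}\sqrt\rho$. For fixed $\rho>1$, the optimal deterministic number of calls is $(1+o(1))\,k\ln d/(4\theta)$. A single three-valued feature makes exact selection exponentially expensive. With many such features, no polynomial number of calls improves the guarantee of WSS2 by more than a constant factor. For an explicitly given Markov chain classifier, achieving the factor $d^{1-\eta}$ is NP-hard for every fixed $\eta\in(0,1)$.

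## 1 Introduction

The dual problem of the Structured Output Support Vector Machine (SO-SVM) [19,20] has one variable for each pair of an example and a label. The labels are too many to enumerate, so solvers discover them by calling a classification oracle. Cutting plane methods [13] call it on all examples before each update. Sequential dual ascent methods, such as SDM [1], BCFW [15] and FASOLE [8], update one example at a time.

SDM and FASOLE use the SMO update, which moves dual mass from a label $v$ to a label $u$. What distinguishes FASOLE is its choice of this pair by the WSS2 strategy, taken from two-class SVMs [6,7]. Franc [8] regards the search for the best pair as infeasible and describes the improvement obtained by WSS2 as nearly maximal, on the basis of experience with two-class problems. To our knowledge, neither statement has been quantified in the structured setting.

In this paper we determine how far WSS2 can be improved and at what cost. The answer depends on the values that the features take.

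- **Binary features.** WSS2 is far from optimal. We give a selection rule and a matching lower bound for accuracies ranging from exact selection to a constant-factor improvement over WSS2 (Theorem 1). For example, half of the maximal improvement asymptotically costs about $0.284\ln d$ calls per active label, and no deterministic rule has a smaller constant.
- **Three-valued features.** Suppose that $n$ binary features are joined by one with values in $\{0,1,2\}$. Then the factor $1+\eta$ costs $n^{\Omega(1/\eta)}$ calls for small fixed $\eta$, even if every label is the oracle's answer to some query. An enumeration matches the bound up to polynomial factors (Theorem 2).
- **Larger working sets.** With many three-valued features, the guarantee of WSS2 per oracle call is optimal up to a constant, even among updates of any number of variables (Theorem 3).

These lower bounds allow randomization, unlimited computation and queries at arbitrary parameter vectors. They concern one update, and are not bounds on the total training time.

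Section 2 defines the selection problem and Section 3 states the main results. Section 4 discusses earlier work. Section 5 gives two examples, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Formulation of the Problem

Given examples $(x_i,y_i)$, $i=1,\dots,m$, a finite label set $\mathcal Y$, a feature map $\psi$ and a loss $\Delta\ge0$ with $\Delta(y,y)=0$, the SO-SVM dual maximizes

$$D(\alpha)=\sum_{i,y}\alpha_i(y)\Delta(y_i,y)-\frac\lambda2\|w\|^2,\qquad w=-\frac1\lambda\sum_{i,y}\alpha_i(y)\big(\psi(x_i,y)-\psi(x_i,y_i)\big),\tag{1}$$

subject to $\alpha\ge0$ and $\sum_y\alpha_i(y)=1/m$. In the *initial state* all mass is on the true labels, so $w=0$.

Fix a feasible $\alpha$ and an example $i$. Write $\psi(y)=\psi(x_i,y)$, and define the score

$$s(y)=\Delta(y_i,y)+\langle w,\psi(y)-\psi(y_i)\rangle .$$

A label $v$ is *active* if $\alpha_i(v)>0$, and $k$ denotes the number of active labels. With $h(u,v)=s(u)-s(v)$ and $r(u,v)=\|\psi(u)-\psi(v)\|^2$, the SMO update of the pair $(u,v)$ increases $D$ by

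$$\delta(u,v)=\max_{0\le\gamma\le\alpha_i(v)}\Big(\gamma\,h(u,v)-\frac{\gamma^2}{2\lambda}\,r(u,v)\Big).\tag{2}$$

This is at most $\lambda h^2/(2r)$, with equality when $0\le\lambda h/r\le\alpha_i(v)$. We assume that, for a given integer $d$,

$$1\le r(u,v)\le d\qquad\text{for all active }v\text{ and all }u\ne v.\tag{3}$$

For integer features, the left inequality only says that $\psi(u)\neq\psi(v)$.

Let $\delta^*=\max_{u,v}\delta(u,v)$. A pair is *$\rho$-maximal* if $\delta(u,v)\ge\delta^*/\rho$.

A *selection rule* receives $\lambda$, $w$, $d$ and the active labels with their features, scores and dual variables. It may call the oracle for example $i$ at any vector $w+\xi$. The answer is a label in

$$\operatorname*{Argmax}_{y\in\mathcal Y}\ \big(s(y)+\langle\xi,\psi(y)\rangle\big),\tag{4}$$

together with its features and loss. We refer to $\xi$ as the *query*. The rule outputs a pair $(u,v)$, where $v$ is active and $u$ is active or was returned by the oracle.

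## 3 The Cost of a Nearly Maximal Improvement

### 3.1 The WSS2 Strategy

WSS2 obtains $\hat u$ from the query $\xi=0$ and then maximizes $\delta(\hat u,v)$ over the active labels $v$.

**Proposition 1.** *Under (3), WSS2 returns a $d$-maximal pair. The factor $d$ cannot be reduced, even for binary features in the initial state.*

*Proof.* Suppose $\delta^*>0$ is attained by $(u^*,v^*)$ with step $\gamma^*$. We have $h(\hat u,v^*)\ge h(u^*,v^*)$ and $r(\hat u,v^*)\le d\,r(u^*,v^*)$. Hence the step $\gamma^*/d$ gives $\delta(\hat u,v^*)\ge\delta^*/d$.

For tightness, take $m=\lambda=1$ and three labels with features $0$, $e_1$, $(1,\dots,1)\in\{0,1\}^d$ and losses $0$, $1-\eta$, $1$. WSS2 gains $1/(2d)$, whereas the second label gains $(1-\eta)^2/2$. Let $\eta\to0$. ∎

### 3.2 An Optimal Rule for Binary Features

Fix an active label $v$. Put $T=\alpha_i(v)/(2\lambda)$ and

$$f_u(t)=h(u,v)-t\,r(u,v),\qquad F(t)=\max_u f_u(t),\qquad \operatorname{val}(u)=\max_{0\le t\le T}t f_u(t).$$

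Substituting $\gamma=2\lambda t$ in (2) gives $\delta(u,v)=2\lambda\operatorname{val}(u)$. For binary features,

$$r(u,v)=\langle \mathbf 1-2\psi(v),\,\psi(u)-\psi(v)\rangle .$$

So the query $\xi=-t(\mathbf 1-2\psi(v))$ returns a label attaining $F(t)$. We call this query a *probe* at $t$. WSS2 uses only the probe at $0$. Our rule combines two further operations.

**Scanning.** A *$\varphi$-scan* of $[t,t']$ probes a geometric grid of $[t,t']\cap(0,T]$. The grid contains both endpoints, and consecutive points have ratio at most $e^{2\varphi}$. A scan uses at most $\ln(t'/t)/(2\varphi)+2$ probes.

**Tracing.** Suppose $t<t'$ have been probed. To *trace* $[t,t']$, stop if the two returned lines coincide, and otherwise probe at their intersection. If the new line is strictly higher there, trace both subintervals.

**Algorithm 1.** Selection of a $\rho$-maximal pair

```
θ := arcosh √ρ
for each active label v do
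    T := α_i(v)/(2λ);  probe at 0 and at T
    if F(0) = 0 then continue with the next v
    if θd < 1 then
        trace [0, T]
    else
        φ := √(θ ln d)
        φ-scan [F(0)/(2d), F(0)/2]
        B := largest val(u) among the labels returned for v
        t1 := √(B/d);  t2 := 2 cosh(φ) √(θB)
        θ-scan [t1, t2]
        if t2 < T then trace [t2, T]
return the best pair found
```

The first scan estimates the optimal value, which roughly halves the logarithmic range left for the second scan. Tracing handles the labels closest to $v$, whose distances take only a few integer values.

Let $Q(\rho,k,d)$ be the least number of calls with which a deterministic rule finds a $\rho$-maximal pair in every problem with binary features, $k$ active labels and property (3). Put

$$\theta=\operatorname{arcosh}\sqrt\rho,\qquad \Lambda=\frac{\ln(1+\theta d)}{\theta},$$

with $\Lambda=d$ for $\rho=1$.

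**Theorem 1.** *Let $1\le\rho\le d/32$ and $1\le k\le e^{d/8}$. Then*

$$Q(\rho,k,d)=\Theta(k\Lambda)$$

*with absolute constants. If $d\to\infty$, $\theta d\to\infty$ and $\theta/\ln d\to0$, then*

$$Q(\rho,k,d)=\big(\tfrac14+o(1)\big)\,k\Lambda .$$

*Algorithm 1 attains both upper bounds. The lower bounds, multiplied by $\pi$, hold for randomized rules with success probability $\pi$.*

The proof is in Appendices A.1–A.3.

Exact selection thus costs $\Theta(kd)$ calls. At the other end of the range, improving the factor of WSS2 from $d$ to $d/32$ already costs $\Omega(k)$ calls, where WSS2 needs one.

For $k=1$ the hard state is the initial state. For $k>1$ it is a feasible state, and we do not claim that a particular solver visits it. For $k=1$ and fixed $\rho>1$, the constant $1/4$ remains optimal when the loss is a known linear function of the features and only the label set is unknown (Appendix A.4).

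### 3.3 Three-Valued Features

Now let $\psi(y)\in\{0,1\}^n\times\{0,1,2\}^\sigma$. Such values arise as soon as a feature counts an event that can occur twice.

A label that the oracle can never return would make a lower bound trivial. We therefore require every label to be *exposed*, meaning that it is the unique maximizer in (4) for some query.

**Theorem 2.** *Let $\sigma\ge1$ and $1\le a\le n/2$ be integers. Consider problems satisfying (3) with features in $\{0,1\}^n\times\{0,1,2\}^\sigma$ and all labels exposed.*

*(i) If $\rho<1+\sigma/a$, a rule that finds a $\rho$-maximal pair with probability $\pi$ needs at least*

$$\frac{\pi}{n+1}\binom na$$

*calls. This holds in the initial state, with $d=a+\sigma$.*

*(ii) If $\rho\ge1+\sigma/(a+1)$ and the scores are rationals with a known bound $b$ on their bit length, a deterministic rule finds a $\rho$-maximal pair with*

$$k\cdot\operatorname{poly}(n,\sigma,b)\sum_{j\le a}\binom{n+2\sigma}{j}$$

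*calls.*

For $\sigma=1$ the two bounds agree up to polynomial factors. Taking $a=\lfloor n/2\rfloor$ shows that one three-valued feature raises the cost of exact selection in the initial state from $O(n)$ to at least $2^n/\operatorname{poly}(n)$.

For $\sigma=n$, take $a=c+2$ with a fixed integer $c$. A rule making $O(n^c)$ calls then cannot guarantee a factor below $d/(c+2)$. WSS2 guarantees $d$ with one call.

One may also abandon pairs and optimize over all labels found, as the reduced problem of FASOLE does. The guarantee then grows at most linearly with the number of calls.

**Theorem 3.** *Let $d=2^j+2$ with $j\ge5$, and let $1\le q\le d/7$. For every randomized procedure making $q$ calls, there is a one-example problem in the initial state, satisfying (3), with features in $\{0,1,2\}$ and all labels exposed, such that the following holds with probability $1-O(1/d)$. Every feasible dual vector supported on the true label and the returned labels improves $D$ by at most $(7q/d)\,\delta^*$.*

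Theorems 2 and 3 are proved in Appendix A.5.

## 4 Relation to Existing Methods

**Pair selection for SVMs [6,7,10].** In two-class problems all pairs can be examined in quadratic time, and WSS2 and maximum-gain selection serve to reduce this cost. In the structured setting, Osokin et al. [17] interpret Franc's algorithm as a block pairwise Frank–Wolfe method. Their variant, SDM and FASOLE all take $u$ from the query $\xi=0$, so the example in Proposition 1 applies to each of them.

**Distance-penalized oracles [9,18].** The linearity of the squared distance on binary vectors is well known. It underlies geometric scaling for 0/1 programs [18]. Garber and Wolf [9] use it to implement a nearest extreme point oracle and show that this oracle can speed up Frank–Wolfe methods. Our probe is an oracle call of this kind.

**Two-criteria optimization [4,5,16].** Tracing is the method of Eisner and Severance [5]. Nikolova [16] approximates objectives of the form $h/\sqrt r$ with geometric grids of linear oracle calls, so the possibility of an approximation scheme for binary features is not new. Daskalakis et al. [4] prove query bounds for approximating a whole convex Pareto curve by weighted sums of two criteria. Theorem 1 adds the optimal count, including its leading constant and its dependence on $k$. Its lower bound also allows queries in the full feature space.

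**Limits of linear oracles [2,3,12,21].** Choi et al. [3] show that the usual oracle can miss the best label for slack rescaling, because that label need not be exposed. Theorem 2 applies although all labels are exposed. Hiding a vertex from an oracle is a classical technique, see e.g. [2]. Theorem 3 and Proposition 2 below also use the sparsity argument familiar from lower bounds for Frank–Wolfe and cutting plane methods [12,21].

## 5 Examples

**Markov chain classifier.** A solver could inspect the model instead of calling the oracle. We show that this does not remove the difficulty for the type of model used in the OCR benchmark of [8].

Let $\mathcal Y=\{0,1\}^\ell$, let $\Delta$ be the Hamming loss, and let the input be a sequence of binary images $x^1,\dots,x^\ell$. The features are the two sums $\sum_{j:y_j=c}x^j$, $c\in\{0,1\}$, and the four transition counts. The Viterbi algorithm implements the oracle.

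**Theorem 4.** *For every fixed $\eta\in(0,1)$, finding a $d^{1-\eta}$-maximal pair for this model is NP-hard, even for one example in the initial state satisfying (3).*

*Proof.* We reduce from Exact Cover, which is NP-complete [14]. Let $A_2,\dots,A_\ell$ be nonempty subsets of an $N$-element universe $A_1$. Let $x^j$ be the indicator of $A_j$ with each coordinate repeated $M$ times. The true label is $10\dots0$, and $\lambda=1/\ell$.

Flip a nonempty set $S$ of positions. The image features contribute

$$2M\,\Big\|\sum_{j\in S\setminus\{1\}}\mathbf 1_{A_j}-[1\in S]\,\mathbf 1_{A_1}\Big\|^2$$

to $r$, and the transitions contribute at most $2\ell^2$. The first term vanishes exactly when $1\in S$ and $S\setminus\{1\}$ is an exact cover. Such a label contains the transition $01$, which the true label does not, so still $r\ge1$. Hence (3) holds with $d=4MN\ell^2$.

Since $1\le h\le\ell$, no step is clipped. An exact cover gains at least $\lambda/(4\ell^2)$, and any other label gains at most $\lambda\ell^2/(4M)$. For $M=\lceil(5N\ell^6)^{1/\eta}\rceil$, the ratio $M/\ell^4$ exceeds $d^{1-\eta}$. A $d^{1-\eta}$-maximal pair therefore exhibits an exact cover whenever one exists. ∎

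**A complete run.** The choice of a single pair can decide the length of training. Call a solver *standard* if it keeps $\alpha$ supported on true and returned labels, and calls the oracle only at vectors $w$ given by (1) for such $\alpha$. SDM, BCFW and FASOLE are standard.

**Proposition 2.** *Let $d\ge32$ and $0<\lambda\varepsilon<1$. There is a one-example problem with binary features on which every standard solver needs at least $(d-1)\big(\frac1{\lambda\varepsilon}-1\big)$ calls to reach duality gap $\varepsilon$. Algorithm 1 with $\rho=d/32$ reaches this gap with one update and $O(1)$ calls.*

*Proof.* The true label has feature vector $0$. A label $u$ has feature vector $e_0$ and loss $1/\lambda$. There are more than $d/(\lambda\varepsilon)$ further labels, called decoys. Each has loss $1/\lambda+\varepsilon$, and has ones in coordinate $0$ and in its own block of $d-1$ coordinates. The duality gap is $\max_y s(y)-\sum_y\alpha(y)s(y)$.

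Initially $u$ gains $1/(2\lambda)$ and a decoy gains less than $2/(\lambda d)$. Algorithm 1 therefore selects $u$, using $O(\Lambda)=O(1)$ calls. All mass moves to $u$, and the gap becomes $\varepsilon$.

For a standard solver, an unused decoy always scores $\varepsilon$ more than $u$. So $u$ is not returned while an unused decoy remains. If mass $p$ is spread over at most $q$ decoys, comparison with an unused decoy shows that the gap is at least

$$\frac{(1-p)^2}{\lambda}+\frac{(d-1)p^2}{\lambda q}\ \ge\ \frac{d-1}{\lambda(q+d-1)} .$$

Requiring this to be at most $\varepsilon$ gives the claim. ∎

## 6 Conclusions

The improvement of WSS2 can be $d$ times smaller than the maximal one. For binary features this loss can be removed, and Theorem 1 determines the number of oracle calls needed. Once many features take three values, the guarantee of WSS2 is optimal up to a constant among pair selection rules with polynomially many calls. Whether the additional probes of Algorithm 1 pay off on real data remains to be tested.

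## Appendix: Proofs

### A.1 Analysis of Algorithm 1

**Lemma 1.** *If probes at $t<t'$ return lines with integer slopes $-r$ and $-r'$, tracing finds labels attaining $F$ on all of $[t,t']$ with at most $2(r-r')$ further probes.*

*Proof.* Convexity of $F$ gives $r\ge r'$. If $r=r'$, the lines coincide and equal $F$ on the interval.

Let $r>r'$. If $F$ equals the two lines at their intersection, then by convexity it equals their maximum on $[t,t']$. Otherwise the new line is higher at the intersection and not higher at $t$ or $t'$, so its slope lies strictly between $-r$ and $-r'$. Induction on $r-r'$ gives at most $2(r-r')-1$ probes. ∎

Fix $v$ and let $V=\max_u\operatorname{val}(u)$. If $F(0)=0$, then $V=0$. If $\theta d<1$, Lemma 1 gives an optimal label with at most $2d+2$ probes. Assume from now on that $F(0)>0$ and $\theta d\ge1$.

**Correctness.** Let $V$ be attained by $u^*$ at $t^*$, and write $h^*=h(u^*,v)$, $r^*=r(u^*,v)$. If $t^*=T$, the probe at $T$ is optimal and $B=V$. Otherwise

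$$t^*=\frac{h^*}{2r^*},\qquad V=\frac{h^*t^*}2=r^*t^{*2},\qquad tF(t)\ge tf_{u^*}(t)=V\big(1-(1-t/t^*)^2\big).$$

Thus a probe at $t\le T$ with $t/t^*\in[1-\tanh\varphi,\,1+\tanh\varphi]$ returns a label of value at least $V/\cosh^2\varphi$. The endpoints of this interval have ratio $e^{2\varphi}$. Consequently, for any $\varphi>0$,

$$\text{a }\varphi\text{-scan of an interval containing }t^*\text{ finds a value of at least }V/\cosh^2\varphi.\tag{5}$$

Since $h^*\le F(0)$ and $r^*\ge1$, we have $t^*\le F(0)/2$. Evaluating the label returned at $0$ at the point $t^*$ gives

$$t^*\big(F(0)-t^*d\big)\le V\le t^*F(0)/2,$$

so $t^*\ge F(0)/(2d)$. By (5), in all cases

$$B\le V\le B\cosh^2\varphi.\tag{6}$$

If $t^*<T$, then $t^*=\sqrt{V/r^*}\ge t_1$. If also $t^*\le t_2$, the second scan finds a value of at least $V/\cosh^2\theta=V/\rho$. Otherwise tracing finds an optimal label.

**Number of probes.** Suppose $t_2<T$, and let the label returned at $t_2$ have parameters $h,r$. Since $F\ge f_v=0$, we have $h\ge t_2r$. Evaluating this label at $t_2/2$ gives $V\ge t_2^2r/4$. By (6), $r\le1/\theta$, so tracing uses at most $2/\theta$ probes.

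Moreover $\ln(t_2/t_1)\le\frac12\ln(\theta d)+\varphi+\ln2$. Adding the first two probes, both scans and the tracing, the number of probes per active label is at most

$$\frac{\ln(\theta d)}{4\theta}+\sqrt{\frac{\ln d}{\theta}}+\frac3\theta+6\ \le\ \Lambda\Big(\frac14+\frac{\sqrt{\theta\ln d}+3+6\theta}{\ln(1+\theta d)}\Big).\tag{7}$$

If $\theta\le d^{-1/2}$, the numerator of the last fraction is bounded and the denominator is at least $\ln 2$. Otherwise the denominator is at least $\frac12\ln d$, while $\theta\le\ln(2\sqrt\rho)\le\frac12\ln d$. In both cases the fraction is bounded, and it tends to zero in the asymptotic regime of Theorem 1.

Finally, for $\theta d<1$ we have $\Lambda\ge d\ln2$, so $2d+2=O(\Lambda)$. This proves the upper bounds of Theorem 1. ∎

### A.2 A Hiding Lemma

Each lower bound starts from a *base problem* with $m=1$. A *variant* adds some labels or raises the losses of some inactive labels. These labels are called *special*. The input of the rule is the same in the base problem and in all variants.

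The oracle breaks ties by a fixed order in which added labels come last. A query *detects* a variant if its answer in that variant is special. Otherwise the answer is the same as in the base problem.

**Lemma 2.** *Suppose there are $N$ variants and each query detects at most $M$ of them. For every randomized procedure making at most $q$ calls, there is a variant in which it obtains a special label with probability at most $qM/N$.*

*Proof.* Fix the random choices and run the procedure on the base problem for at most $q$ calls. These queries detect at most $qM$ variants. In every other variant the run is identical and returns no special label. Average over the variants and the random choices. ∎

### A.3 Lower Bound of Theorem 1

**Base problem.** Let $\mathcal Y=\{0,1\}^d$, $\psi(y)=y$, $\lambda=1/(kd)$ and $R=\lfloor d/8\rfloor$. The true label is $0$.

By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube. We can therefore greedily choose $k$ *centres*, including $0$, at pairwise distances greater than $2R$. Give each centre dual mass $1/k$.

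Let $H(y)$ be the square root of the Hamming distance from $y$ to the nearest centre, and define

$$\Delta(0,y)=H(y)-\langle w,y\rangle .$$

By (1), $w\le0$ coordinatewise, so this loss is nonnegative and vanishes at $0$. The scores are $s(y)=H(y)$. Since $h(u,v)^2\le r(u,v)$ for every centre $v$, every pair gains at most $\lambda/2$.

**Variants.** Define radii

$$r_1=1,\qquad r_{j+1}=\big\lceil r_j\,e^{4\theta+2/r_j}\big\rceil,$$

and let $J$ be the number of them that are at most $R/(2\rho)$. Let $\rho'\in(\rho,2\rho)$ be close to $\rho$, as specified below.

For a centre $v$ and $j\le J$, variant $(v,j)$ raises the score of all labels at distance $r_j$ from $v$ to $\sqrt{\rho'r_j}$. Paired with $v$, these labels gain $\lambda\rho'/2$, because the step $\lambda\sqrt{\rho'/r_j}$ is at most $1/k$. Every $\rho$-maximal pair therefore contains a special label.

Fix a query $\xi$. Call $\xi_l(2v_l-1)$ the *cost* of flipping coordinate $l$ of $v$, and let $C_v(r)$ be the sum of the $r$ smallest costs. The sequence $C_v$ is convex. If $\xi$ detects $(v,j)$, then

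$$\sqrt{\rho'r_j}-C_v(r_j)\ \ge\ \sqrt r-C_v(r)\qquad\text{for }r=0,\dots,R.\tag{8}$$

**A query detects variants of only one centre.** Since $\rho'r_j<R$, inequality (8) with $r=R$ gives $C_v(R)>C_v(r_j)$. Hence fewer than $R$ costs of $v$ are nonpositive. Two centres have opposite costs in more than $2R$ coordinates, so they cannot both have this property.

**A query detects only one radius.** Let $j<j'$ and put

$$g=\sqrt{r_jr_{j'}},\qquad r=\lceil g\rceil,\qquad \varphi=\tfrac14\ln(r_{j'}/r_j)\ \ge\ \theta+\tfrac1{2r_j}.$$

Write $r=\mu r_j+(1-\mu)r_{j'}$ with $\mu\in[0,1]$. Then

$$\mu\sqrt{\rho r_j}+(1-\mu)\sqrt{\rho r_{j'}}=\frac{\sqrt\rho\,(g+r)}{\sqrt{r_j}+\sqrt{r_{j'}}}=\sqrt r\ \frac{\cosh\theta\,\cosh\big(\frac12\ln\frac rg\big)}{\cosh\varphi}<\sqrt r.\tag{9}$$

The last step uses $\frac12\ln(r/g)<1/(2r_j)$ and $\cosh x\cosh y\le\cosh(x+y)$ for $x,y\ge0$. There are finitely many pairs $j<j'$, so we can choose $\rho'$ such that the left side remains below $\sqrt r$ with $\rho'$ in place of $\rho$.

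Suppose $\xi$ detects both $(v,j)$ and $(v,j')$. Combine the two inequalities (8) with weights $\mu$ and $1-\mu$. By convexity of $C_v$, we obtain $\mu\sqrt{\rho'r_j}+(1-\mu)\sqrt{\rho'r_{j'}}\ge\sqrt r$, a contradiction.

By Lemma 2, success with probability $\pi$ requires at least $\pi kJ$ calls.

**Number of radii.** For $r\ge1$ we have $re^{2/r}\le r+7$, so $r_{j+1}\le e^{4\theta}(r_j+8)$. Solving this recursion and using $8/(1-e^{-4\theta})\le8+2/\theta$ gives

$$r_j-1\le(9+2/\theta)\big(e^{4\theta(j-1)}-1\big).$$

From $d\ge32\rho$ we get $R\ge d/10$ and $R/(2\rho)-1\ge d/(60\rho)$. Therefore

$$J\ge\max\Big\{1,\ \frac1{4\theta}\ln\Big(1+\frac{\theta d}{c_\theta}\Big)\Big\},\qquad c_\theta=60\rho(2+9\theta).$$

For $\theta=0$, these formulas hold as limits.

If $\theta\le1$, then $c_\theta$ is bounded, and $\ln(1+x/c)\ge\ln(1+x)/c$ gives $J=\Omega(\Lambda)$. For every $\theta>0$ we have $\ln c_\theta=O(1+\theta)$, so

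$$J\ge\Lambda/4-O(1+1/\theta).$$

Together with $J\ge1$, this gives $J=\Omega(\Lambda)$ for $\theta>1$. In the asymptotic regime $(1+\theta)/\ln(1+\theta d)\to0$, as shown after (7), so $J\ge(\frac14-o(1))\Lambda$. ∎

### A.4 A Known Linear Loss

Let $k=1$ and fix $\rho>1$. We may assume that $d$ is even. For $y\in\{0,1\}^d$, let $r(y)$ count its ones and let the loss $h(y)$ count its ones in the first half. Take $\psi(y)=y$, $\lambda=1$ and the initial state with true label $0$. No step is clipped, since $h\le r$.

The base labels are those with $h(y)^2\le r(y)$. Fix $\varphi>\theta$, take a large constant integer $r_1$, and put $r_{j+1}=\lceil e^{4\varphi}r_j\rceil$. For $r_j\le d/2$, variant $j$ adds all $y$ with $r(y)=r_j$ and $h(y)=\lfloor\sqrt{\rho r_j}\rfloor+1$. Only these labels give $\rho$-maximal pairs.

The *type* of $y$ is the pair of its numbers of ones in the two halves. For a fixed query, the best value of the objective in (4) within a type is a sum of two concave sequences. Extend both by linear interpolation.

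Suppose the query detects $j<j'$. Then both added types strictly beat all base labels. By concavity, so does the point between them whose coordinates sum to $g=\sqrt{r_jr_{j'}}$. Hence so does one of the integer types obtained by rounding its coordinates. By the identity in (9), that type has

$$h\le\sqrt g\,\frac{\cosh\theta}{\cosh\varphi}+2,\qquad r\ge g-2 .$$

For large $r_1$ it consists of base labels, a contradiction.

There are $\ln d/(4\varphi)-O(1)$ variants. Apply Lemma 2 and let $\varphi\downarrow\theta$. ∎

### A.5 Proofs of Theorems 2 and 3

**Construction.** Subtract $1$ from the three-valued coordinates, so that they lie in $\{-1,0,1\}$. Let $Z$ be the set of vectors in $\{0,1\}^n$ with exactly $a$ ones. Let $P\subseteq\{-1,1\}^\sigma$ be a nonempty set whose elements sum to zero.

Every set $S\subseteq Z$ of size $n+2$ has a nonzero integer affine dependence $c^S$, that is, $\sum_z c^S_z=0$ and $\sum_z c^S_z z=0$. By Cramer's rule we may take $|c^S_z|\le(n+1)!$.

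Let $W=2^{n(n+2)}+1$ and let $K$ be a large integer. Draw $H_z$, $z\in Z$, independently and uniformly from $\{K+1,\dots,K+W\}$. Each equation $\sum_z c_z^SH_z=0$ holds with probability at most $1/W$, and there are fewer than $W$ sets $S$. We can therefore fix $H$ such that

$$\Big|\sum_{z\in S}c_z^SH_z\Big|\ge1\qquad\text{for all }S.\tag{10}$$

The base problem is in the initial state, with $\lambda=1/(K+W+1)$. It has the true label $(0,0)$ and the labels $(z,p)\in Z\times P$ with loss $H_z$. Variant $z$ adds the label $(z,0)$ with loss $H_z+\eta$, where $\eta=1/(n+3)!$. Property (3) holds with $d=a+\sigma$, and no SMO step is clipped.

All labels are exposed. Large multiples of $(-\mathbf 1,0)$, $(2z-\mathbf 1,p)$ and $(2z-\mathbf 1,0)$ expose $(0,0)$, $(z,p)$ and $(z,0)$, respectively.

**A query detects at most $n+1$ variants.** For a query $(\xi,\zeta)$, let $\mu=\max_{z\in Z}(H_z+\langle\xi,z\rangle)$. Since $P$ sums to zero, $\max_p\langle\zeta,p\rangle\ge0$, so some base label has value at least $\mu$. Every detected $z$ therefore satisfies

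$$\mu-\eta\le H_z+\langle\xi,z\rangle\le\mu .$$

If a set $S$ of $n+2$ variants were detected, then

$$\Big|\sum_{z\in S}c^S_zH_z\Big|=\Big|\sum_{z\in S}c^S_z\big(H_z+\langle\xi,z\rangle-\mu\big)\Big|\le\eta\,(n+2)!<1,$$

contradicting (10).

**Proof of Theorem 2(i).** Take $P=\{\mathbf 1,-\mathbf 1\}$. The special label gains at least $\lambda K^2/(2a)$, and every other label gains at most $\lambda(K+W)^2/(2(a+\sigma))$. Put $\rho_0=1+\sigma/a$. The ratio of these gains exceeds $\rho$ once $K\ge2W\rho_0/(\rho_0-\rho)$, and Lemma 2 gives the bound. The losses need only $O\big(n^2+\log\frac{\rho_0}{\rho_0-\rho}\big)$ bits. ∎

**Proof of Theorem 3.** Take $a=3$ and $n=\sigma=2^j-1$, so that $d=\sigma+3$. Let $P$ consist of the rows of the Sylvester–Hadamard matrix of order $\sigma+1$, with the all-ones column deleted. These rows sum to zero and have pairwise inner products $-1$.

By Lemma 2, in some variant the special label is returned with probability at most $q(n+1)/\binom n3=O(1/d)$. Suppose it is not returned.

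An update then moves some total mass $\gamma$ to labels whose second components involve at most $q$ elements of $P$. If $\nu$ is the resulting distribution on $P$, then

$$\Big\|\sum_p\nu_p\,p\Big\|^2=(\sigma+1)\sum_p\nu_p^2-1\ge\frac{\sigma+1}{q}-1\ge\frac{\sigma+1}{2q}.$$

The improvement is therefore at most

$$\gamma(K+W)-\frac{\gamma^2(\sigma+1)}{4q\lambda}\le\frac{\lambda q(K+W)^2}{\sigma+1}.$$

We have $\delta^*\ge\lambda K^2/6$, and $6/(\sigma+1)<7/d$ for $\sigma\ge31$. For large $K$ the improvement is thus at most $(7q/d)\delta^*$. ∎

**Proof of Theorem 2(ii).** Treat each active $v$ separately, and let $u^*$ be its best partner. Run both procedures below and keep the best label returned.

*Distant labels.* Let $\tilde r(u)$ be $r(u,v)$ plus the number of three-valued coordinates in which $\psi(u)$ equals $1$. For $x\in\{0,1,2\}$, the expression $(x-c)^2+x(2-x)$ is affine in $x$, so $\tilde r$ is affine in $\psi(u)$. It is also integral, and $r\le\tilde r\le r+\sigma$.

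By Lemma 1, $O(n+\sigma)$ calls find a label maximizing (2) with $\tilde r$ in place of $r$. Its true improvement is at least this maximum. Scaling the optimal step of $u^*$ by $r(u^*,v)/\tilde r(u^*)$ shows that the maximum is at least $\delta(u^*,v)\,r(u^*,v)/\tilde r(u^*)$. If $r(u^*,v)\ge a+1$, this is at least $\delta(u^*,v)/\rho$.

*Nearby labels.* At most $\sum_{j\le a}\binom{n+2\sigma}j$ vectors $z\in\{0,1\}^n\times\{0,1,2\}^\sigma$ satisfy $\|z-\psi(v)\|^2\le a$. For each of them we compute $\max\{h:(z,h)\in\Pi\}$, or find that no such $h$ exists, where

$$\Pi=\operatorname{conv}\{(\psi(y),s(y)):y\in\mathcal Y\}+\operatorname{cone}\{(0,-1)\}.$$

One oracle call optimizes a rational linear objective $(\xi,\tau)$ over $\Pi$. For $\tau>0$ we query $\xi/\tau$. For $\tau=0$ we query a multiple of $\xi$ that is large enough given $b$. For $\tau<0$ the objective is unbounded.

For rational polyhedra with a known bound on their encoding complexity, strong optimization and strong separation are equivalent in oracle-polynomial time [11, Theorem 6.4.9]. We can thus separate over $\Pi$, hence over its section at $z$, and hence optimize over that section, with $\operatorname{poly}(n,\sigma,b)$ calls.

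For $z=\psi(u^*)$, one of these calls must return $u^*$. Otherwise the same run would be valid for the problem with $u^*$ deleted. Since $u^*$ is exposed, deleting it lowers the maximum or empties the section, a contradiction. So $u^*$ is found whenever $r(u^*,v)\le a$. ∎
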